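# On Convex Losses for Policy Optimization with Noisy Preferences: Dimension Equals Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward that orders actions correctly is enough to improve a policy, and the non-convex sigmoid loss recovers this order from noisy preferences. We determine exactly what it costs a convex loss to do the same. For any task whose answer depends only on the signs of the preference margins, the least output dimension of a calibrated convex loss equals the deterministic query complexity of the task. For ranking $n$ actions, this is the number of comparisons needed to sort, $n\log_2 n+O(n)$. We also determine the whole trade-off between dimension and sensitivity to noise. If wrong answers must have excess risk at least a constant times $\gamma^\alpha$ at margin $\gamma$, where $k<\alpha\le k+1$, then the least dimension equals the query complexity with $k$ rounds of adaptivity. In particular, the usual linear or quadratic guarantee needs all $\binom n2$ dimensions, even to find the best action. The lower bounds hold for arbitrary convex losses and arbitrary decoders.

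## 1 Introduction

Preference-based policy optimization fits one reward per action by minimizing a loss on noisy pairwise comparisons. The reward is explicit in reinforcement learning from human feedback (RLHF) and implicit in direct preference optimization (DPO) [8]. In both cases the loss is usually convex in the reward.

Nishimori, Zhang, Lodkaew and Sugiyama [1] ask which losses still lead to a better policy when labels are corrupted. They observe that a *rank-preserving* reward suffices, and they advocate symmetric losses such as the sigmoid loss. Their Theorem 2 further asserts that every classification-calibrated loss yields a rank-preserving reward. That assertion fails for the logistic loss (Sec. 3.1), in line with earlier negative results for ranking [2, 3].

The underlying question remains. Suppose that the majority label on each pair follows the true order, and nothing else is known about the noise. Which convex objectives recover the order, and how much noise can they absorb?

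One score per *pair* always suffices, at the cost of $\binom n2$ outputs. One might expect this to be necessary, because a loss is fixed before the data arrive and so seems unable to choose which pairs to examine. We show that a convex loss can choose. Its minimizer can carry out an adaptive sorting algorithm, with one coordinate per comparison. Conversely, every calibrated convex loss contains such an algorithm. Each round of adaptivity costs one power of the margin.

**Related Work.** The least dimension of a calibrated convex loss was introduced by Ramaswamy and Agarwal [4]. They proved a quadratic lower bound for ranking when all preference distributions, including cyclic ones, are allowed. For acyclic preferences, the known positive result has quadratic dimension [5], and the negative results [2, 3] concern one score per action followed by sorting. For strictly ordered preferences, we know of no earlier subquadratic construction or superlinear lower bound. App. A gives further references.

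**Contributions.**

1. We prove that the least dimension of a calibrated convex loss equals deterministic query complexity, for every task determined by the signs of margins (Theorem 1).
2. We determine the least dimension for every order $\alpha\ge1$ of sensitivity to noise (Theorem 2).
3. We deduce exact dimensions for rank preservation and for finding the best action, together with a finite-sample policy improvement guarantee for an explicit convex loss (Corollaries 1 and 2).

## 2 Preliminaries

Sec. 2.1 recalls why the order of the actions is the object to learn. Sec. 2.2 places this task in a general class of problems and defines the quantities to be compared.

### 2.1 Reward Modeling and Policy Improvement

Consider $n\ge2$ actions with distinct true rewards $r_{\rm true}(a)$, and a reference policy $\pi_{\rm ref}$ of full support. Given a reward $r$ and $\beta>0$, the KL-regularized optimal policy is $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$. If $r$ orders the actions as $r_{\rm true}$ does, then
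$$\mathbb E_{\pi_r}[r_{\rm true}]-\mathbb E_{\pi_{\rm ref}}[r_{\rm true}]=\operatorname{Cov}_{\pi_{\rm ref}}(r_{\rm true},\pi_r/\pi_{\rm ref})>0. \tag{1}$$
This is Theorem 1 of [1].

Index the $m=\binom n2$ pairs by $i$. An observation $(i,+)$ or $(i,-)$ records a pair and its reported winner. The *margin* of pair $i$ under a distribution $p$ is $\mu_i=p(i,+)-p(i,-)$.

The consistency and coverage assumptions of [1] say that each $\mu_i$ is nonzero and has the sign of the true reward difference. If the order of presentation is randomized, label flips at rates $\varepsilon_{\rm p},\varepsilon_{\rm n}<1/2$ multiply $\mu$ by $1-\varepsilon_{\rm p}-\varepsilon_{\rm n}$. Instance-dependent flips at rates $\varepsilon_i<1/2$ multiply $\mu_i$ by $1-2\varepsilon_i$. In both cases the noise changes the sizes of the margins and preserves their signs.

### 2.2 Reward Modeling as an Ordinal Problem

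**Definition 1 (Ordinal problem).** An ordinal problem consists of:

- a finite observation set $\mathcal Y$ and a map $\phi:\mathcal Y\to[-1,1]^m$, with $0$ in the interior of $\operatorname{conv}\phi(\mathcal Y)$;
- a nonempty set $\Sigma\subseteq\{\pm1\}^m$ of sign patterns;
- a finite output set $\mathcal O$, and a nonempty set $f(\sigma)\subseteq\mathcal O$ of correct outputs for each $\sigma\in\Sigma$.

For a distribution $p$ on $\mathcal Y$, put $\mu(p)=\mathbb E_p[\phi]$ and $\gamma(p)=\min_i|\mu_i(p)|$. We call $p$ *admissible* if $\gamma(p)>0$ and $\operatorname{sign}\mu(p)\in\Sigma$.

For pairwise preferences, $\phi(i,\pm)=\pm e_i$ and $\Sigma$ consists of the $n!$ transitive patterns. The output may be the order or the best action. The definition also covers annotators who report whole rankings, with $\phi$ the vector of pairwise signs.

**Definition 2 (Convex loss).** A convex loss of dimension $d$ consists of a nonempty convex set $\mathcal U\subseteq\mathbb R^d$, a function $L:\mathcal U\times\mathcal Y\to[0,\infty)$ convex in its first argument, and an arbitrary decoder $\psi:\mathcal U\to\mathcal O$. Put $R_p(u)=\mathbb E_{y\sim p}L(u,y)$. For admissible $p$, define
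$$\operatorname{gap}(p)=\inf\{R_p(u):\psi(u)\notin f(\operatorname{sign}\mu(p))\}-\inf_uR_p(u).$$
The loss is *calibrated* if $\operatorname{gap}(p)>0$ for all admissible $p$. It has *order $\alpha$* if, for some $c>0$, all admissible $p$ satisfy $\operatorname{gap}(p)\ge c\,\gamma(p)^\alpha$.

This is the standard notion of calibration on a set of distributions [4]. Convexity refers to the model output $u$, which any architecture may produce. The order says how accurately the risk must be minimized. Under symmetric flips at rate $\varepsilon$, the guaranteed tolerance scales as $(1-2\varepsilon)^\alpha$.

**Definition 3 (Query complexity).** A deterministic query algorithm reads coordinates of an unknown $\sigma\in\Sigma$ and must return an element of $f(\sigma)$. It uses $k$ *rounds* if it asks at most $k$ batches of queries, each chosen from the answers to earlier batches. Let $D_k$ be the least worst-case total number of queries with $k$ rounds, and let $D=\min_kD_k$.

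## 3 Noisy Preference Labels and Convex Losses

We first compare two losses on reward differences (Sec. 3.1). We then construct a convex loss that runs a query algorithm (Sec. 3.2).

### 3.1 Losses on Reward Differences

Sample the pairs of three actions uniformly, with
$$P(a_1\succ a_2)=P(a_1\succ a_3)=0.55,\qquad P(a_2\succ a_3)=0.95.$$
Write $P(a\succ a)=1/2$. The minimizer of the logistic risk satisfies
$$\sum_{a'}\bigl(1+e^{r(a')-r(a)}\bigr)^{-1}=\sum_{a'}P(a\succ a')\quad\text{for every }a.$$
The left side is the same increasing function of $r(a)$ for every $a$. The right side is $1.6$ for $a_1$ and $1.9$ for $a_2$. Hence $r(a_2)>r(a_1)$, which is the wrong order. The argument for Theorem 2 of [1] breaks down because the optimal scores of the individual pairs need not be differences of one reward.

The sigmoid loss avoids this problem. If $\Delta_i$ is the reward difference on pair $i$, its risk is $\frac12-\frac12\sum_i\mu_i\tanh(\Delta_i/2)$. Scaling up the true reward approaches the infimum $\frac12-\frac12\sum_i|\mu_i|$. Any wrongly ordered pair adds at least $\gamma/2$. So this non-convex symmetric loss has $n$ outputs and order $1$.

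### 3.2 A Convex Loss That Runs a Query Algorithm

Take an algorithm with $d\ge1$ queries. By truncating impossible branches and padding short ones, assume it asks exactly $d$ queries on every sequence of answers. Set $\operatorname{sign}0=+1$.

For $u\in[-1,1]^d$, let $j_t(u)$ be the query that follows the answers $\operatorname{sign}u_1,\dots,\operatorname{sign}u_{t-1}$. Let $\psi(u)$ be the output on the answers $\operatorname{sign}u$. Define
$$L(u,y)=1-g(u,y)+10d^2\|u\|_2^2,\qquad g(u,y)=\sum_{t=1}^d\phi_{j_t(u)}(y)\,u_t\prod_{s<t}u_s^4. \tag{2}$$
For pairwise data, $g$ changes sign when the label is flipped. Thus (2) is the symmetric *unhinged* loss [7], applied to a nonlinear score, plus weight decay. Evaluating it takes one run of the algorithm.

**Proposition 1.** The loss (2) is nonnegative, twice continuously differentiable, strongly convex and calibrated.

*Proof.* Nonnegativity follows from $|g|\le\sqrt d\|u\|_2$. The coefficient of the $t$-th monomial changes only across the hyperplanes $u_s=0$ with $s<t$, where the monomial vanishes to fourth order. So $g$ is $C^2$. Its second partial derivatives are at most $16d$ in absolute value, which gives $\nabla^2L\succeq4d^2I$.

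Since $|\partial_tg|\le4d<20d^2$, the minimizer $u$ of $R_p$ is interior. Stationarity in coordinate $t$ reads
$$(20d^2-b_t)\,u_t=\mu_{j_t(u)}(p)\prod_{s<t}u_s^4,$$
where $b_tu_t$ collects the derivatives of the later terms and $|b_t|\le4d$. By induction on $t$, the coordinate $u_t$ is nonzero and its sign is the true answer to query $j_t(u)$. Thus $\psi$ is correct on a neighborhood of $u$. Strong convexity then gives a positive gap. ∎

## 4 Theoretical Analysis

Sec. 4.1 shows that the construction above has optimal dimension and determines the cost of every order. Secs. 4.2 and 4.3 apply these results.

### 4.1 Connection between Convex Losses and Query Algorithms

**Theorem 1 (Dimension equals query complexity).** For every ordinal problem, the least dimension of a calibrated convex loss is exactly $D$.

**Theorem 2 (Order counts rounds).** Let $k\ge1$ be an integer and $k<\alpha\le k+1$. For every ordinal problem, the least dimension of a convex loss of order $\alpha$ is exactly $D_k$. For $\alpha=1$ it is $D_1$.

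The lower bounds assume neither smoothness nor the existence of minimizers. For pairwise data, they hold even when pairs are known to be sampled uniformly. The loss constructed for Theorem 2 has the explicit guarantee
$$\operatorname{gap}(p)\ge c_{\alpha,k}\,d^{-2(k-1)}\gamma(p)^\alpha,\qquad d=D_k\ge1, \tag{3}$$
so its constant is inverse polynomial in the dimension for fixed $\alpha$. The proofs are in App. B.

**Proof Sketch of the Lower Bounds.** Let $G(x)$ be minus the optimal risk when the margins are proportional to $x$. For a loss of dimension $d$, every point lies on an affine subspace of codimension at most $d$ on which $G$ is affine. Such subspaces are the basic tool of [4, 6]. One subspace alone cannot prove our result, since the $n-1$ margins of adjacent actions already certify an order. We use the relations between subspaces at different points.

In a cube of radius $\delta$ around $0$, every large difference between subgradients of $G$ is almost orthogonal to all these subspaces. We select independent large differences and query one coordinate for each. We then adjust the sizes of the queried margins, keeping their signs, so that these differences disappear. The remaining subgradients form a set whose diameter is smaller by a factor $O(\delta)$.

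Each query contributes a new, almost normal direction, so at most $d$ queries are made. After $k$ rounds, a single output has excess risk $o(\delta^{k+1})$ for every sign pattern consistent with the answers, at margins of order $\delta$. That output must be correct.

### 4.2 Rank-Preserving Rewards and Policy Improvement

Let $S(n)$ be the least worst-case number of comparisons that sort $n$ items. It satisfies $\lceil\log_2n!\rceil\le S(n)\le\sum_{j\le n}\lceil\log_2j\rceil$ [9].

**Corollary 1.** The least dimensions of convex losses for ranking and for finding the best action are those in Table 1.

*Table 1: Least dimension of a convex loss on $n$ actions.*

| Requirement | Whole order | Best action |
|---|---|---|
| Order $1\le\alpha\le2$ | $\binom n2$ | $\binom n2$ |
| Order $k<\alpha\le k+1$, fixed $k\ge2$ | $\tilde\Theta(n^{1+1/k})$ | $\Theta(n^{1+1/(2^k-1)})$ |
| Calibrated | $S(n)$ | $n-1$ |

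*Proof.* Apply Theorems 1 and 2. A one-round algorithm must compare every pair, because an omitted pair could be the top two actions. Sorting in $k$ rounds takes $\Omega(n^{1+1/k}(\log n)^{1/k})$ comparisons [10], and $O(n^{1+1/k}(\log n)^{2-2/k})$ suffice [11]. Finding the maximum takes $\Theta(n^{1+1/(2^k-1)})$ comparisons in $k$ rounds [12], and $n-1$ with unlimited rounds [9]. ∎

Since $S(n)>n$ for $n\ge4$, no convex loss on a reward vector is calibrated for ranking, however the reward is post-processed. This includes convex losses on the implicit reward of DPO. For losses that depend only on reward differences, $n\ge3$ suffices.

A wrong order has pairwise disagreement regret at least $\gamma$. So any bound of the form "regret $\le C\cdot(\text{excess risk})^{1/\alpha}$" implies order $\alpha$, and the lower bounds of Table 1 apply to it. In particular, a convex loss needs exactly $\binom n2$ outputs to reach the order that the sigmoid loss has with $n$.

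**Corollary 2 (Finite-sample policy improvement).** Build (2) from a sorting algorithm with $d$ comparisons, and minimize its average over $N$ independent observations from an admissible $p$. Let $r$ be any reward with the decoded order. With probability at least $1-d\,e^{-N\gamma(p)^2/2}$, the policy $\pi_r$ improves on $\pi_{\rm ref}$ for every $\beta>0$.

*Proof.* By Hoeffding's inequality, with this probability the empirical margins have the correct signs on the $d$ pairs queried along the true branch. The induction in Proposition 1 uses only these margins. Now apply (1). ∎

Neither the noise rates nor the sampling probabilities enter the loss.

### 4.3 Coverage and Binary Classification

**Coverage is essential.** Split the actions into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Compare only pairs across the split, and ask for an order that agrees with every compared pair. The pattern in which all of $A$ beats all of $B$ stays acyclic when any one pair is reversed. Every pair must therefore be queried, and $D=\lfloor n^2/4\rfloor$. Hence calibration on all acyclic preference graphs needs quadratic dimension, and the construction of [5] is optimal there up to a constant factor.

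**Classification.** Let $i$ range over a finite instance space, let $\Sigma$ be a concept class, and ask for the Bayes classifier. The admissible distributions are those that cover every instance and have labels from some concept, flipped at instance-dependent rates below $1/2$. By Theorem 1, the least convex dimension is the number of membership queries needed to learn the class exactly [13]. For thresholds on $m$ ordered points, it is $\lceil\log_2(m+1)\rceil$, whereas order $2$ requires dimension $m$. The cost of a quadratic guarantee can thus be exponential.

## 5 Concluding Remarks

When noise preserves only the signs of the margins, calibrated convex losses correspond to deterministic query algorithms. The dimension counts queries and the order counts rounds. This gives an exact reason to use a non-convex symmetric loss for reward modeling. It also turns query lower bounds into impossibility results for convex losses.

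**Limitations and Future Work.** The lower bounds use noise rates arbitrarily close to $1/2$, as the model of [1] permits. The least dimension under a fixed cap on the noise rate remains open. The constructions exclude exact ties, and their guarantees depend on the smallest margin. Finally, Definition 2 covers objectives that average a loss over observations. It does not cover procedures that first aggregate repeated labels, for example by majority vote.

## References

[1] S. Nishimori, Y.-J. Zhang, T. Lodkaew, M. Sugiyama. On symmetric losses for robust policy optimization with noisy preferences. arXiv:2505.24709, 2025.

[2] J. Duchi, L. Mackey, M. Jordan. The asymptotics of ranking algorithms. *Ann. Statist.*, 2013.

[3] C. Calauzènes, N. Usunier, P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

[4] H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

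[5] H. Ramaswamy, S. Agarwal, A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NeurIPS*, 2013.

[6] J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

[7] B. van Rooyen, A. Menon, R. Williamson. Learning with symmetric label noise: the importance of being unhinged. *NeurIPS*, 2015.

[8] R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. *NeurIPS*, 2023.

[9] D. Knuth. *The Art of Computer Programming*, Vol. 3, 2nd ed., Sec. 5.3. Addison-Wesley, 1998.

[10] N. Alon, Y. Azar. Sorting, approximate sorting, and searching in rounds. *SIAM J. Discrete Math.*, 1988.

[11] N. Pippenger. Sorting and selecting in rounds. *SIAM J. Comput.*, 1987.

[12] R. Häggkvist, P. Hell. Graphs and parallel comparison algorithms. *Congr. Numer.*, 1980.

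[13] D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

[14] A. Agarwal, S. Agarwal. On consistent surrogate risk minimization and property elicitation. *COLT*, 2015.

[15] E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

[16] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

[17] A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

[18] R. Frongillo, B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

[19] L. Ge et al. Axioms for AI alignment from human feedback. *NeurIPS*, 2024.

[20] A. Hollender, S. Kraiczy. Enforcing axioms for AI alignment under loss-based rules. arXiv:2611.13369, 2026.

[21] Z. An, D. Nakshbandi, W. Du. Differential voting: loss functions for axiomatically diverse aggregation of heterogeneous preferences. arXiv:2601.18824, 2026.

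[22] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[23] T. Fissler, J. Ziegel. Higher order elicitability and Osband's principle. *Ann. Statist.*, 2016.

[24] M. Blondel, A. Martins, V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.

[25] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## A Related Work

### A.1 Loss Functions for Preferences

Loss-based reward learning can violate pairwise majority consistency for linear and polynomial reward classes [19, 20]. Smooth approximations of pairwise disagreement have been connected to the Kemeny rule [21]. Our lower bounds allow unrestricted outputs and every convex loss.

### A.2 Dimension and Calibration Rates

Low-noise assumptions are known to reduce the dimension needed for multiclass classification [14, 15]. Recent lower bounds such as [16] require calibration on all distributions. Quantitative calibration is studied in [17, 18], and [18] contrasts linear regret bounds for polyhedral losses with square-root bounds for smooth, strongly convex ones. Statistical query lower bounds have been used to rule out convex relaxations with suitably bounded parameters [22]. Theorems 1 and 2 are equalities and need no such bounds.

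Lemma 1 below adapts the subspace argument of [4, 6]. Recovering one statistic jointly with another on which it depends is familiar from higher-order elicitation [23]. The loss in App. B.2 modifies a Fenchel–Young loss [24] by letting the label embedding depend on the dual variable.

## B Proofs

### B.1 From a Convex Loss to a Query Algorithm

In this subsection, $\|\cdot\|$ is the maximum norm and $Q_\delta=(-\delta,\delta)^m$. Fix a convex loss of dimension $d$.

Since $0$ is interior to $\operatorname{conv}\phi(\mathcal Y)$, there are a distribution $p_0$, a linear map $A$ and a number $\tau>0$ with the following property. For every $x\in Q_1$, the vector $p_x=p_0+Ax$ is a distribution of full support with $\mu(p_x)=\tau x$. For pairwise data, take $p_x(i,\pm)=(1\pm x_i)/(2m)$.

Define the finite convex function
$$G(x)=-\inf_uR_{p_x}(u),\qquad x\in Q_1.$$
For $h\in\partial G(x)$, write $\ell_h(z)=G(x)+\langle h,z-x\rangle$. This supporting function depends only on $h$. We will use the following elementary fact.

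**(T)** If $G$ is affine on a segment and $\ell_h=G$ at an interior point of the segment, then $\ell_h=G$ on the whole segment.

**Lemma 1.** Let $x\in Q_1$.

(a) For each $h\in\partial G(x)$, there is a sequence $u^{(l)}\in\mathcal U$ with $R_{p_z}(u^{(l)})\to-\ell_h(z)$ for all $z\in Q_1$.

(b) There is a subspace $V_x$ of codimension at most $d$ such that $G$ is affine on $(x+V_x)\cap Q_1$.

*Proof.* (a) Let $\mathcal K$ be the closure of $\{w\in\mathbb R^{\mathcal Y}:w\ge L(u,\cdot)\text{ for some }u\}$. This set is convex, and $G(z)=\sup_{w\in\mathcal K}\langle-p_z,w\rangle$.

The subgradients of the support function of a closed convex set are its maximizers [25, Cor. 23.5.3]. This support function is finite near $-p_x$, so the chain rule applies [25, Thm. 23.9]. Hence $h=-A^\top w$ for some minimizer $w$ of $\langle p_x,\cdot\rangle$ on $\mathcal K$, and $\ell_h(z)=-\langle p_z,w\rangle$.

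Choose $w^{(l)}\to w$ with $w^{(l)}\ge L(u^{(l)},\cdot)$. Minimality of $w$ and positivity of $p_x$ force $L(u^{(l)},\cdot)\to w$.

(b) Extend each $L(\cdot,y)$ by $+\infty$ outside $\mathcal U$. These functions have the same domain. So the conjugate of their weighted sum is the infimal convolution of the conjugates, and the infimum is attained [25, Thm. 16.4]. Evaluating at $0$ gives vectors $\xi_y\in\mathbb R^d$ such that
$$\sum_yp_x(y)\xi_y=0,\qquad \sum_yp_x(y)c_y=\inf_uR_{p_x}(u),\qquad\text{where }c_y=\inf_u\{L(u,y)-\langle\xi_y,u\rangle\}.$$
Along a minimizing sequence for $R_{p_x}$, each nonnegative quantity $L(u,y)-\langle\xi_y,u\rangle-c_y$ therefore tends to $0$. It follows that $\inf_uR_{p_z}(u)=\sum_yp_z(y)c_y$ whenever $\sum_yp_z(y)\xi_y=0$. Take $V_x=\{v:\sum_y(Av)_y\xi_y=0\}$. ∎

For $\delta\le1/4$, let $\Gamma(\delta)=\bigcup_{x\in Q_\delta}\partial G(x)$. This set is bounded.

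**Lemma 2 (Differences of subgradients are almost normal).**

(a) If $x\in Q_\delta$, $h\in\partial G(x)$, $h'\in\Gamma(\delta)$ and $v\in V_x$, then
$$|\langle h-h',v\rangle|\le4m\delta\,\|h-h'\|\,\|v\|.$$

(b) Fix $\kappa,\omega>0$. For all sufficiently small $\delta$, the following holds. If $x\in Q_\delta$, $v\in V_x$, and $\Delta\in\Gamma(\delta)-\Gamma(\delta)$ has $\|\Delta\|>\omega\delta$, then $|\langle\Delta,v\rangle|\le\kappa\|\Delta\|\|v\|$.

*Proof.* (a) Scale to $\|v\|=1/2$, and let $h'\in\partial G(x')$ with $x'\in Q_\delta$. The affine function $\chi=\ell_h-\ell_{h'}$ is nonnegative at $x\pm v$ by (T), and nonpositive at $x'$. Hence
$$|\langle h-h',v\rangle|\le\chi(x)\le\langle h-h',x-x'\rangle\le2m\delta\|h-h'\|.$$

(b) Suppose there are counterexamples $(\delta_l,x_l,v_l,\Delta_l)$ with $\delta_l\to0$. We may assume $\|v_l\|=1/4$ and $v_l\to v$. Since $G$ is continuous and is affine on $x_l+[-2,2]v_l$, it is affine on $[-2,2]v$. Put $s_0=G(v)-G(0)$.

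By (T), the points $-v,0,v$ have the same subdifferential $K$. At each of these points $z_0$, directional differentiability and local Lipschitz continuity give
$$G(z_0+z)=G(z_0)+\max_{h\in K}\langle h,z\rangle+o(\|z\|).$$
Thus $G(z\pm v)-G(z)=\pm s_0+o(\delta)$, uniformly over $z\in Q_\delta$. The subgradient inequality then gives $\langle h,v\rangle=s_0+o(\delta)$, uniformly over $h\in\Gamma(\delta)$. Therefore
$$|\langle\Delta_l,v_l\rangle|\le o(\delta_l)+m\|\Delta_l\|\|v_l-v\|=o(\|\Delta_l\|),$$
which is a contradiction. ∎

The algorithm keeps the following state.

**Definition 4 (Chart).** Suppose the coordinates in $I\subseteq[m]$ have been queried, with answers $(\sigma_i)_{i\in I}$. A *chart* of radius $\rho$ consists of:

- a set $J$ with $[m]\setminus I\subseteq J\subseteq[m]$;
- a cube $B=b+(-\rho,\rho)^J$ with $b_i=0$ for $i\notin I$;
- a finite convex function $g$ on $B$, and a vector $c\in\mathbb R^{[m]\setminus J}$.

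These must satisfy the following condition.

**(C)** For every $z\in B$ and $\zeta\in\partial g(z)$, there is $x\in Q_\delta$ such that $x_J=z$, $\sigma_ix_i\ge\rho$ for all $i\in I$, and $(\zeta,c)\in\partial G(x)$.

The *slope set* of the chart is the set of all these vectors $(\zeta,c)$. It is a nonempty subset of $\Gamma(\delta)$.

The next lemma removes almost all variation of the slopes in the queried coordinates. The loss in radius does not depend on $G$.

**Lemma 3 (Flattening).** Let $0<\kappa<1$ and $\theta=\kappa/(48m)$. Given a chart of radius $\rho$ with slope set $\Gamma$, there is a chart for the same answers, of radius at least $\theta^{m+1}\rho$, whose slope set $\Gamma'\subseteq\Gamma$ satisfies
$$|h_i-h_i'|\le\tfrac\kappa2\operatorname{diam}\Gamma'\qquad\text{for all }h,h'\in\Gamma',\ i\in I. \tag{4}$$

*Proof.* Let $\lambda$ be the diameter of the slope set of the chart restricted to the concentric cube of radius $\rho'=\theta\rho$. If $\lambda=0$, return this restriction. Otherwise choose $\zeta^0\in\partial g(b)$, and put
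$$\bar g(z)=g(b+z)-g(b)-\langle\zeta^0,z\rangle\ge0,\qquad\xi=m\lambda\rho'.$$
For $\|z\|<\rho'$ and $\zeta\in\partial g(b+z)$, we have $\bar g(z)\le\langle\zeta-\zeta^0,z\rangle\le\xi$.

*Case 1: $\bar g(\pm\rho e_i/4)\le2\xi$ for both signs and all $i\in I\cap J$.* For $z$ and $\zeta$ as above, the subgradient inequality gives
$$2\xi\ge\bar g(\pm\rho e_i/4)\ge\pm\tfrac\rho4(\zeta_i-\zeta_i^0)-\xi.$$
So $|\zeta_i-\zeta^0_i|\le12\xi/\rho=\kappa\lambda/4$. Slopes are constant in the coordinates outside $J$. The restriction therefore satisfies (4), and we return it.

*Case 2: $\bar g(\rho e/4)>2\xi$ for some $e=\pm e_i$ with $i\in I\cap J$.* We remove $i$ from $J$. Let $w_i=0$ and $\|w\|<\rho'$. Convexity gives
$$\bar g(\rho e/2+w)\ge2\bar g(\rho e/4)-\bar g(-w)>3\xi.$$
The function $s\mapsto\bar g(se+w)-4\xi s/\rho$ thus exceeds $\xi$ at both $s=\rho/2$ and $s=-\rho/2$. It is at most $\xi$ at $s=0$. So its minimum on $[-\rho/2,\rho/2]$ is attained in the interior.

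Put $c_i=\zeta_i^0\pm4\xi/\rho$, with the sign of $e$. On the cube of radius $\rho'$ around $b_{J\setminus\{i\}}$, define the convex function
$$\tilde g(z)=\min_{|s-b_i|\le\rho/2}\{g(s,z)-c_is\},$$
where $s$ occupies coordinate $i$. By the previous paragraph, a minimizer $s^*$ is interior. If $\zeta\in\partial\tilde g(z)$, then for all $(s,z')$ near $(s^*,z)$,
$$g(s,z')-c_is\ge\tilde g(z')\ge g(s^*,z)-c_is^*+\langle\zeta,z'-z\rangle.$$
By convexity, $(c_i,\zeta)\in\partial g(s^*,z)$. We obtain a chart of radius $\rho'$ on $J\setminus\{i\}$ whose slope set lies in $\Gamma$.

Repeat the argument on this chart. Case 2 occurs at most $m$ times. ∎

**The algorithm.** Fix $k\ge1$ and $\omega>0$. Put $\kappa=1/(m2^m)$ and $M=8m/\kappa$. Take $\delta<1/(2M)$ small enough for Lemma 2(b). Start with $I=\emptyset$ and the chart $J=[m]$, $B=Q_\delta$, $g=G$.

At the start of round $r\le k$, let $\Gamma_r$ be the slope set and $\lambda_r$ its diameter. Set $T_1=\omega\delta$, and $T_r=M\delta\lambda_r$ for $r\ge2$. The round has three steps.

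1. While some $\Delta\in\Gamma_r-\Gamma_r$ satisfies $\|\Delta\|>T_r$ and $|\Delta_i|\le\kappa\|\Delta\|$ for all $i\in I$, add to $I$ a coordinate $j$ with $|\Delta_j|=\|\Delta\|$.
2. Query the added coordinates in one batch. If the current radius is $\rho$, set $b_j=\sigma_j\rho/2$ for each of them and reduce the radius to $\rho/4$. This gives a subcube, and (C) holds with the new answers.
3. Apply Lemma 3.

All choices are fixed as functions of the earlier answers, so this is a deterministic $k$-round procedure. The sets $\Gamma_r$ are nested.

To produce an output, choose $h\in\Gamma_{k+1}$ and take the sequence of Lemma 1(a). Since $\mathcal O$ is finite, $\psi$ is constant on a subsequence. Return that value $o$.

**Lemma 4.** On every input, the procedure asks at most $d$ queries, and $\lambda_{k+1}\le\omega M^{k-1}\delta^k$.

*Proof.* Suppose $\lambda_{r+1}>T_r$. Choose $\Delta\in\Gamma_{r+1}-\Gamma_{r+1}$ with $\|\Delta\|>\max(T_r,\lambda_{r+1}/2)$. By (4), $|\Delta_i|\le\kappa\|\Delta\|$ on $I$. Then step 1 of round $r$ could not have stopped. Hence $\lambda_{r+1}\le T_r$, which proves the second claim.

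Now suppose that $d+1$ coordinates $j_1,\dots,j_{d+1}$ are added, in this order. Let $q_l=\Delta/\|\Delta\|$ for the difference $\Delta$ that caused $j_l$ to be added. Choose $x\in Q_\delta$ with a subgradient $h\in\Gamma_{k+1}$. We claim that
$$|\langle q_l,v\rangle|\le\kappa\|v\|\qquad\text{for all }v\in V_x. \tag{5}$$
For round $1$, this is Lemma 2(b). For a round $r\ge2$, write $\Delta=h'-h''$ with $h',h''\in\Gamma_r$. Since $h\in\Gamma_r$, two applications of Lemma 2(a) give
$$|\langle\Delta,v\rangle|\le8m\delta\lambda_r\|v\|=\kappa T_r\|v\|\le\kappa\|\Delta\|\|v\|.$$

Because $V_x$ has codimension at most $d$, it contains a vector $v$ with $\|v\|=1$ supported on $\{j_1,\dots,j_{d+1}\}$. The entry of $q_l$ at $j_l$ is $\pm1$. Its entries at $j_1,\dots,j_{l-1}$ have absolute value at most $\kappa$, and all its entries have absolute value at most $1$. So (5) implies
$$|v_{j_l}|\le m\kappa+\sum_{l'>l}|v_{j_{l'}}|.$$
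Downward induction gives $|v_{j_l}|\le2^{d+1-l}m\kappa$, which is at most $1/2$ because $d+1\le m$. This contradicts $\|v\|=1$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Run the procedure on $\sigma\in\Sigma$. The final chart has radius $\rho\ge(\theta^{m+1}/4)^k\delta$. Apply (C) at the point with $z_i=\sigma_i\rho/2$ for $i\notin I$ and $z_i=b_i$ for $i\in I\cap J$. This gives $x\in Q_\delta$ and $h'\in\partial G(x)\cap\Gamma_{k+1}$ with
$$\operatorname{sign}x=\sigma,\qquad\gamma(p_x)\ge c_1\delta,\qquad\text{where }c_1=\tfrac\tau2(\theta^{m+1}/4)^k.$$
The slope $h$ used for the output is a subgradient at some $x^\circ\in Q_\delta$. Along the output subsequence, the excess risk under $p_x$ tends to
$$G(x)-\ell_h(x)=\ell_{h'}(x)-\ell_h(x)\le\langle h'-h,x-x^\circ\rangle\le2m\delta\lambda_{k+1}.$$
Consequently,
$$o\notin f(\sigma)\quad\Longrightarrow\quad\operatorname{gap}(p_x)\le2m\delta\lambda_{k+1}\le2m\omega M^{k-1}\delta^{k+1}. \tag{6}$$

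*Suppose the loss has order $\alpha\le k+1$, with constant $c$.* Since $\gamma\le1$, we have $\operatorname{gap}(p_x)\ge c(c_1\delta)^{k+1}$. The constants $c,c_1,M$ do not depend on $\omega$ or $\delta$. Choose $\omega<c\,c_1^{k+1}/(2mM^{k-1})$ at the outset. Then (6) forces $o\in f(\sigma)$ for every $\sigma\in\Sigma$, so $D_k\le d$.

*Suppose the loss is only calibrated.* Take $\omega=1$ and $k=d+2$. If $r\ge2$ and $\lambda_r>0$, then $T_r<\lambda_r/2$, and (4) shows that round $r$ adds a coordinate. By Lemma 4, this cannot happen in all of the $d+1$ rounds $2,\dots,d+2$. Thus $\lambda_{k+1}=0$. Calibration and (6) force $o\in f(\sigma)$, so $D\le d$. ∎

Together with Proposition 1, this proves Theorem 1. If no query is needed, a constant decoder gives dimension $0$ in both theorems.

### B.2 From a $k$-Round Algorithm to a Convex Loss

For $\alpha=1$, let $j_1,\dots,j_d$ be the queries of a one-round algorithm. The loss $\sum_t(1-u_t\phi_{j_t}(y))$ on $[-1,1]^d$, decoded through $\operatorname{sign}u$, has gap at least $\gamma$.

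Now let $k<\alpha\le k+1$, and put $\nu=\alpha/k>1$ and $d=D_k\ge1$. Truncate the impossible branches of an optimal algorithm, and pad the short ones with queries whose answers are ignored. Each answer string $s\in\{\pm1\}^d$ then determines queries $j_1(s),\dots,j_d(s)$, an output, and a partition of $[d]$ into at most $k$ consecutive nonempty blocks. Each block and its queries depend only on the answers in earlier blocks.

Fix one such partition $B_1,B_2,\dots$, and let $r(t)$ be the index of the block containing $t$. For $z\in(0,1]^d$ and a parameter $\eta>0$, define
$$W_r(z)=\eta^{r-1}\prod_{r'<r}\Bigl(\sum_{q\in B_{r'}}z_q^{-\nu}\Bigr)^{-1},\qquad E_t(z)=W_{r(t)}(z)\,z_t^\nu,\qquad\Phi(z)=\sum_tE_t(z).$$
Each $E_t$ extends continuously to $[0,1]^d$. It is nondecreasing in every coordinate and homogeneous of degree $\nu r(t)\le\alpha$.

**Lemma 5.** There are $c_2,c_3>0$, depending only on $\alpha$ and $k$, with $6\nu c_2\le c_3$, such that the following hold for $\eta=c_2/d$.

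(a) On $(0,1]^d$, we have $E_t\le W_{r(t)}\le\eta E_q$ whenever $r(q)<r(t)$. Moreover, for every $t$,
$$0<\partial_t\Phi\le2\nu W_{r(t)},\qquad E_t(z)\ge(\eta/d)^{k-1}(\min_qz_q)^\alpha.$$

(b) $\Phi$ is convex on $[0,1]^d$.

(c) Let $v\in(0,1]^d$ and $z\in[0,1]^d$. Suppose that $q$ maximizes $|z_q-v_q|/v_q$ and that this maximum is at least $1$. Then
$$\Phi(z)-\Phi(v)-\langle\nabla\Phi(v),z-v\rangle\ge c_3E_q(v).$$

*Proof.* Assume $c_2\le1$.

(a) For $q\in B_r$, the definition gives $W_{r+1}\le\eta E_q\le\eta W_r$. It also gives $W_{r+1}\ge\eta W_r(\min_q z_q)^\nu/d$. These imply the bounds on $E_t$.

Next, $z_t\partial_tE_t=\nu E_t$. For $t'$ in a later block, $0\le z_t\partial_tE_{t'}\le\nu E_{t'}\le\nu\eta E_t$. The other terms do not depend on $z_t$. So $0<\partial_t\Phi\le\nu(1+d\eta)E_t/z_t\le2\nu W_{r(t)}$.

(b) Let primes denote derivatives in a direction $\Delta$. Put $\xi_q=\Delta_q/z_q$ and $X_t=\max_{r(q)<r(t)}|\xi_q|$, with $X_t=0$ in the first block. Each sum $S=\sum_q z_q^{-\nu}$ occurring in $W=W_{r(t)}$ satisfies $|S'|\le\nu X_tS$ and $|S''|\le\nu(\nu+1)X_t^2S$.

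Hence $|W'|\le CX_tW$ and $|W''|\le CX_t^2W$. Here and below, $C$ and $C'$ depend only on $\alpha$ and $k$. It follows that
$$E_t''=E_t\Bigl[\nu(\nu-1)\xi_t^2+2\nu\xi_t\frac{W'}W+\frac{W''}W\Bigr]\ge E_t\Bigl[\frac{\nu(\nu-1)}2\xi_t^2-C'X_t^2\Bigr].$$
By (a), $E_tX_t^2\le\eta\sum_qE_q\xi_q^2$. Require $C'c_2\le\nu(\nu-1)/4$, and sum over $t$ to obtain
$$\Phi''\ge\frac{\nu(\nu-1)}4\sum_qE_q\xi_q^2. \tag{7}$$
Convexity extends to the closed cube by continuity.

(c) Let $\vartheta\ge1$ be the maximum. For $0\le s\le1/(2\vartheta)$, the point $v+s(z-v)$ lies coordinatewise between $v/2$ and $3v/2$. There, $E_q\ge2^{-\alpha}E_q(v)$, and $|\xi_q|\ge2\vartheta/3$ for the direction $z-v$.

Integrating (7) twice shows that, at $s=1/(2\vartheta)$, the function $\Phi$ exceeds its tangent at $v$ by at least $c_3E_q(v)$, where $c_3=\nu(\nu-1)2^{-\alpha}/72$. By convexity, the excess at $s=1$ is no smaller.

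Finally, decrease $c_2$ so that $6\nu c_2\le c_3$. ∎

**Proof of the upper bound in Theorem 2.** Write $\Phi_s$ for the function built from the partition of the string $s$. Put $\phi_s(y)=(\phi_{j_t(s)}(y))_{t\le d}$, and let $Z=([-1,1]\setminus\{0\})^d$. On $\mathcal U=\mathbb R^d$, define
$$L(u,y)=d+\sup_{z\in Z}\bigl\{\langle z-\phi_{\operatorname{sign}z}(y),u\rangle-\Phi_{\operatorname{sign}z}(|z|)\bigr\}, \tag{8}$$
where $|z|$ is taken coordinatewise. Let $\psi(u)$ be the output on the string $\operatorname{sign}u$. The loss is finite and convex in $u$. Taking $z=\operatorname{sign}u$ shows that it is nonnegative.

Fix an admissible $p$, and let $s$ be the string of true answers. Put $v=\mathbb E_p\phi_s$, so that $\operatorname{sign}v=s$ and $|v_t|\ge\gamma(p)$. Define $u^*_t=s_t\,\partial_t\Phi_s(|v|)$.

We claim that, at $u=u^*$ and for every $y$, the supremum in (8) is attained at $z=v$. For $z\in Z$ with $s'=\operatorname{sign}z$, this amounts to
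$$\Phi_{s'}(|z|)-\Phi_s(|v|)-\langle u^*,z-v\rangle\ge\langle\phi_s(y)-\phi_{s'}(y),u^*\rangle. \tag{9}$$

If $s'=s$, then (9) is Lemma 5(b). Otherwise, consider the first block in which $s$ and $s'$ differ. Let $T$ be the set of positions after that block, and put $U=\sum_{t\in T}|u_t^*|$. Outside $T$, the two strings have the same blocks and queries. So the right side of (9) is at most $2U$.

Define $\tilde z_t=|z_t|$ if $t\notin T$ and $s'_t=s_t$, and $\tilde z_t=0$ otherwise. Monotonicity of the shared terms $E_t$, $t\notin T$, gives $\Phi_{s'}(|z|)\ge\Phi_s(\tilde z)$. We also have $\langle u^*,z\rangle\le\langle\nabla\Phi_s(|v|),\tilde z\rangle+U$.

The relative change from $|v|$ to $\tilde z$ equals $1$ at every position in $T$, and at some position outside $T$. Its maximum is therefore at least $1$ and is attained at some $q\notin T$. By Lemma 5(c), the left side of (9) is at least $c_3E_q(|v|)-U$. By Lemma 5(a),
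$$U\le2\nu d\eta E_q(|v|)\le c_3E_q(|v|)/3.$$
This proves (9).

Taking expectations gives $R_p(u^*)=d-\Phi_s(|v|)$. On the other hand, for every $u$ and every $z\in Z$ with $\operatorname{sign}z=s$, (8) gives
$$R_p(u)\ge d+\langle z-v,u\rangle-\Phi_s(|z|).$$
Suppose $\psi(u)$ is wrong. Then $s_tu_t\le0$ for some $t$. Let $z$ equal $v$ except in coordinate $t$, and let $z_t\to0$ with sign $s_t$. In the limit, $\langle z-v,u\rangle=-v_tu_t\ge0$, and $\Phi_s(|z|)\le\Phi_s(|v|)-E_t(|v|)$ by monotonicity. Hence
$$R_p(u)-R_p(u^*)\ge E_t(|v|)\ge(c_2/d^2)^{k-1}\gamma(p)^\alpha.$$
This is (3), and it completes the proof of Theorem 2. ∎
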